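# Where Square-Root Regret Ends in Adversarial Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial stochastic shortest path (SSP), an agent must reach a goal in each of $K$ episodes while the costs change arbitrarily. Rosenberg and Mansour proved regret of order $K^{3/4}$ for general costs. Later work reduced this to $\sqrt K$, in expectation and with high probability, for known and unknown transitions. We show that this improvement depends on two features of the model: costs are nonnegative in every episode, and the distance to the goal is bounded in the worst case. If costs are nonnegative only on average, or the distance is bounded only in mean square, the optimal high probability regret is of order $K^{2/3}$. If both are relaxed, the optimal regret is of order $K^{1/2}$ in expectation with known transitions, $K^{2/3}$ in expectation with unknown transitions, and $K^{3/4}$ with high probability. In that case every algorithm with $\sqrt K$ expected regret also suffers nearly linear regret with constant probability.

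## 1 Introduction

Stochastic shortest path models tasks that continue until a goal is reached. Rosenberg and Mansour [2021] introduced its adversarial version and studied three problems: expected regret with known transitions, high probability regret with known transitions, and regret with unknown transitions. They argued that unbounded episodes make each problem harder than the previous one. As evidence, they exhibited a policy whose expected regret is zero and whose regret is linear with constant probability.

That example concerns a single policy, and later results give all three problems the same rate $\sqrt K$. The bounds for the last two problems, however, use assumptions that the first does not need. One is that costs are never negative. The classical SSP model allows both signs, and even zero-mean noise on a free action violates this assumption. The other is a bound on the diameter, the expected time to the goal from the worst state, however unlikely that state is.

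We determine what happens when these assumptions are weakened. We allow *signed* costs, which are nonnegative only on average over the episodes. We also replace the diameter by the $r$-th moment of the distance to the goal, where $r=\infty$ recovers the diameter. We keep $r\ge2$, so that under a fixed cost function the optimal policy has bounded variance.

Our main contribution is to determine the optimal exponent of $K$ in the following cases. "High probability" refers to any sufficiently small fixed failure probability.

| Costs | Transitions | Guarantee | Exponent | $r=2$ | $r=\infty$ |
|---|---|---|---|---|---|
| either type | known | expectation | $1/2$ | $1/2$ | $1/2$ |
| nonnegative | known | high probability | $\frac{r}{2r-1}$ | $2/3$ | $1/2$ |
| signed | unknown | expectation | $\frac{r}{2r-1}$ | $2/3$ | $1/2$ |
| signed | known or unknown | high probability | $\frac{2r-1}{3r-2}$ | $3/4$ | $2/3$ |

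The first row follows from standard arguments, and the case $r=\infty$ of the second row was known. The lower bounds hold for all learners, against costs fixed in advance. With known transitions, our bounds also match in their leading dependence on the time parameters and the confidence level. For signed costs we further find the optimal trade-off between expected and high probability regret. With unknown transitions, both our upper and lower bounds give the learner the fast policy and its hitting times.

**Related work.** Bertsekas and Tsitsiklis [1991] analyzed planning in SSP with costs of either sign. For adversarial costs in $[0,1]$ and known transitions, Chen, Luo and Wei [2021] proved the minimax rate $\widetilde\Theta(\sqrt{DT_\star K})$, where $D$ is the diameter and $T_\star$ is the expected time of the best policy. For unknown transitions, Chen and Luo [2021] obtained the leading term $\widetilde O(|S|\sqrt{|A|DT_\star K})$. Later papers treat policy optimization [Chen, Luo and Rosenberg, 2022] and sparse costs [Johnson et al., 2025], and Li and Tsuchiya [2026] obtain the optimal leading term for finite horizons. Dann, Wei and Zimmert [2023] allow both signs in the non-adversarial problem. All these bounds scale as $\sqrt K$.

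Larger exponents occur in heavy-tailed bandits, but only when the variance is infinite [Bubeck et al., 2013]. Trade-offs between expected regret and its tail are known for stochastic bandits, where they arise from exploration [Simchi-Levi et al., 2023]. Ours holds even when the transitions and the distribution of the costs are known.

Our two-state MDP combines the examples in Appendices A.2 and A.3 of Rosenberg and Mansour [2021]. Random costs on a slow action, truncated episodes and time-weighted costs all appear in Chen, Luo and Wei [2021].

## 2 Preliminaries

An MDP consists of finite state and action sets $S$ and $A$, a transition function $P$, an initial state $s_0$, and a goal $g\notin S$ that is reachable from every state. In episode $k$ the learner starts at $s_0$ and acts until it reaches $g$. Only then does it observe the cost function $c_k:S\times A\to[-1,1]$. The learner may randomize and use the entire history.

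**Costs.** The sequence $c_1,\dots,c_K$ is fixed in advance. We call it *signed* if its average $\bar c=\frac1K\sum_kc_k$ is nonnegative at every state-action pair, and *nonnegative* if every $c_k$ is. Every nonnegative sequence is therefore also signed.

**Learning formulation.** A stationary policy is *proper* if it reaches $g$ almost surely from every state. Let $T^\pi(s)$ and $J_k^\pi(s)$ be its expected time and its expected cost under $c_k$, starting from $s$. If $C_k$ is the cost that the learner pays in episode $k$, the regret is
$$R_K=\sum_{k=1}^KC_k-\mathrm{OPT},\qquad \mathrm{OPT}=\min_{\pi\text{ proper}}\sum_{k=1}^KJ_k^\pi(s_0).$$

Since $\bar c\ge0$, some deterministic proper policy $\pi^\star$ is optimal for $\bar c$, among proper policies, from every state. To see this, apply Bertsekas and Tsitsiklis [1991] to $\bar c+\epsilon$ and let $\epsilon\to0$ along a subsequence. Put $T_\star=T^{\pi^\star}(s_0)$.

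The *fast policy* $\pi^f$ minimizes the expected time from every state. We write $T^f=T^{\pi^f}$, with $T^f(g)=0$. The cost-to-go of $\pi^\star$ under $\bar c$ lies in $[0,T^f(s)]$ at every state $s$.

**The $r$-diameter.** For $r\in[2,\infty]$, define
$$D_r=\sup_{\text{strategies}}\Big\|\sup_hT^f(s_h)\Big\|_{L^r},$$
where $(s_h)$ is the trajectory of one episode. Thus $D_\infty$ is the usual diameter, restricted to reachable states. An instance is *$(r,D,T)$-bounded* if $D_r\le D$ and $T_\star\le T$. The learner knows $r,D,T,K$, and we assume $4\le D\le T$ and $K\ge3$. Throughout, $\rho=1-1/r\in[\frac12,1]$.

**Lemma 1.** *Suppose $D_r\le D$. A strategy takes $I\le H$ steps, where $\mathbb E[I]\le t$, and then switches to $\pi^f$, which takes $Z$ more steps. Then*
$$\mathbb E[Z\,\mathbb I\{I=H\}]\le D(t/H)^\rho,\qquad \mathbb E\sum_{h\le I}T^f(s_h)\le HD(t/H)^\rho,\qquad \mathbb E[Z^2]\le4D^2.$$

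The proof, in Appendix A, also shows that under a fixed nonnegative cost function, the episode cost of $\pi^\star$ has second moment at most $4D^2$. The large deviations below are therefore caused by the changing costs.

**Rates.** For $j\in\{1,2\}$, let
$$p_j(x)=\Big(\frac{x\,T^j}{D^jK}\Big)^{1/(1+j\rho)},\qquad \Psi_j(x)=DK\,p_j(x)^\rho .$$
Then $\Psi_1$ grows as $K^{r/(2r-1)}$ and $\Psi_2$ as $K^{(2r-1)/(3r-2)}$. For example, $\Psi_2(1)$ equals $D^{1/3}(TK)^{2/3}$ when $r=\infty$, and $\sqrt{DT}\,K^{3/4}$ when $r=2$. We write $\iota=\log(1/\delta)$ for a failure probability $\delta\le\frac12$. The notation $\widetilde O$ hides logarithmic factors that do not involve $\delta$.

## 3 Known Transition Function

We first prove the lower bounds, in Sections 3.1 and 3.2, and then match them in Section 3.3.

### 3.1 High Probability Lower Bound

For $p\le\frac12$, the MDP $M_p$ has two states $s_0,w$, two actions, and the parameters
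$$H=\frac{T}{2p},\qquad d=\frac D4\,p^{-1/r}.\tag{1}$$
Both actions at $s_0$ are free. They lead to $w$ with probability $p$ and to $g$ otherwise. At $w$, the action *wait* reaches $g$ with probability $1/H$, and the action *leave* reaches $g$ with probability $1/d$. Otherwise the state remains $w$.

Leaving costs $1$ per step. Waiting costs $x_k$ per step in episode $k$, where the $x_k$ are independent with mean $d/(2H)$. They take values in $\{0,1\}$ for nonnegative costs and in $\{-1,1\}$ for signed costs.

Waiting costs $d/2$ per visit on average, so a learner that always leaves loses about $pdK/2$. A learner that waits multiplies the noise in $x_k$ by about $H$. We choose $p$ to balance these two losses.

The proof must also cover learners that wait for a while, or that react to their past luck. We handle all of them by a change of measure that correlates the visits to $w$ with the costs. It preserves the distribution of the benchmark, while making every strategy pay $d$ per visit in expectation. Appendix B proves the following.

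**Theorem 1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $j=1$ for nonnegative costs and $j=2$ for signed costs. If $\delta\le\delta_0$ and $K\ge32\iota(T/D)^j$, then for every learner there is an $(r,D,T)$-bounded instance of that type, with two states and known transitions, on which*
$$\Pr\big[R_K\ge\Psi_j(\iota)/16\big]>\delta.$$

Every policy in $M_p$ is proper, so each episode is an SSP in the sense of Bertsekas and Tsitsiklis [1991].

### 3.2 Expected Regret versus High Probability Regret

A learner with small expected regret can rarely afford to leave, even when $H$ is far above the balanced value. It must then accept almost all the variance of waiting. This gives a stronger bound, also proved in Appendix B.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose a learner has $\mathbb E[R_K]\le E$ on all two-state $(r,D,T)$-bounded instances with signed costs and known transitions, where $T\sqrt{K\log K}\le E\le cDK$. Then on one of these instances,*
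$$\Pr\Big[R_K\ge c\,T\sqrt K\,(DK/E)^{1/(2\rho)}\Big]\ge c.$$

Take $E=\widetilde O(T\sqrt K)$. The threshold is then $\widetilde\Omega(\sqrt{DT}K^{3/4})$ for $r=\infty$, and $\widetilde\Omega(DK)$ for $r=2$. Hence, for signed costs, no algorithm is optimal both in expectation and with high probability.

### 3.3 A Matching Algorithm

Fix an integer $H\ge T$ and put $\beta=D(T/H)^\rho$. For a time-dependent policy, let $q(h,s,a)$ be the probability of playing $(s,a)$ at step $h\le H$. Let $\Delta$ be the polytope of these occupancy measures whose total mass is at most $T$.

The learner runs online mirror descent on $\Delta$ [Zimin and Neu, 2013], with the unnormalized KL divergence:
$$q_k=\arg\min_{q\in\Delta}\ \eta\langle q,\ell_{k-1}\rangle+\mathrm{KL}(q\,\|\,q_{k-1}),\qquad q_0\equiv\frac{T}{H|S||A|},\quad \ell_0=0.$$
For signed costs, $\ell_k(h,s,a)=c_k(s,a)$. For nonnegative costs, $\ell_k(h,s,a)=(1+h/H)c_k(s,a)$, and the extra weight pays for the variance. In episode $k$ the learner follows the policy of $q_k$ for at most $H$ steps and then switches to $\pi^f$. Appendix C specifies $\eta$ and proves the following.

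**Theorem 3.** *Consider an $(r,D,T)$-bounded instance with known transitions. For signed costs, $\mathbb E[R_K]\le\beta K+\widetilde O(T\sqrt K)$, and with probability $1-\delta$,*
$$R_K\le O\big(\beta K+\sqrt{HTK\iota}+H\iota+D\sqrt{K/\delta}\big)+\widetilde O(T\sqrt K).$$
*For nonnegative costs, with probability $1-\delta$,*
$$R_K\le O\big(\beta K+H\iota+D\sqrt{K/\delta}\big)+\widetilde O(\sqrt{DTK}+T).$$
*When $r=\infty$, the term $D\sqrt{K/\delta}$ can be dropped.*

Under the conditions of Theorem 1, choose $H=\lceil T/p_j(\iota)\rceil$. The terms containing $\beta$ or $H$ then sum to $O(\Psi_j(\iota))$, which matches the lower bound. Choosing $H=\lceil T(DK/E)^{1/\rho}\rceil$ instead matches Theorem 2 up to logarithms, for fixed $\delta$ and $E\le\Psi_2(1)$.

## 4 Unknown Transition Function

The preceding lower bounds concern fluctuations, which cancel in expectation. With unknown transitions and signed costs, the same MDP structure raises the expected regret itself. Throughout this section the learner is given $\pi^f$ and $T^f$.

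We hide the transition to $w$ behind one unknown action in each of many states. During a short first phase, waiting at $w$ has cost $-1$. The phase ends before the learner can find most of the hidden actions.

The adversary must now cancel this reward, to keep the average cost nonnegative. It does so slowly enough that leaving $w$ does not help, and it charges all other actions the same expected amount. The learner therefore repays a reward that it only partly collected. The details are in Appendix D.

**Theorem 4.** *Let $|S|,|A|\ge3$, $N=(|S|-2)(|A|-1)$ and $K\ge64NT/D$. For every learner there is an $(r,D,T)$-bounded instance with signed costs and unknown transitions on which*
$$\mathbb E[R_K]\ge\Psi_1(N)/64.$$

To match this exponent, it is not enough to add confidence sets to the analysis of Section 3.3. The resulting estimation term is of order $\sqrt{HTK}$, which leads to $\Psi_2$. We use two further ideas.

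First, large rewards at a state must be cancelled by large costs in other episodes. A learner that knew the cost function in advance could switch to $\pi^f$ in those episodes. Lemma 3 in Appendix E shows that this saving pays for the variance created by the rewards.

Second, we replace advance knowledge by a *forecast* $b_k$ of $c_k$. The forecast need not be accurate. Its errors only need to be nearly uncorrelated with the learner's occupancy measure, under every candidate transition function.

The algorithm draws a forecast, plans optimistically for it with a penalty on the second moment, and finishes the episode with $\pi^f$. Appendix E gives the full description and proof.

**Theorem 5.** *For every integer $H\ge T$ there is a learner that, on every $(r,D,T)$-bounded instance with signed costs and unknown transitions, satisfies*
$$\mathbb E[R_K]\le O(\beta K)+\widetilde O\big(H|S|^2|A|+T|S|\sqrt{|A|K}\big).$$
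*The same bound, increased by $O(\sqrt{HTK})$, holds for $\mathbb E[\max\{R_K,0\}]$.*

Suppose $K\ge|S|^2|A|(T/D)^2$. The choice $H=\lceil T/p_1(|S|^2|A|)\rceil$ gives
$$\mathbb E[R_K]=\widetilde O\big(\Psi_1(|S|^2|A|)+T|S|\sqrt{|A|K}\big),$$
which has the exponent of Theorem 4. The choice $H=\lceil T/p_2(1)\rceil$ gives
$$\mathbb E[\max\{R_K,0\}]=O(\Psi_2(1))+\widetilde O(T|S|^2|A|\sqrt K).$$
By Markov's inequality, this matches Theorem 1 for fixed $\delta$. Its leading term does not depend on $|S|$ or $|A|$.

## 5 Discussion

**The role of the diameter.** The nonnegative case of Theorem 1 lies within the original model of Rosenberg and Mansour [2021]. It shows that no finite moment of the distance can replace the diameter in a $\sqrt K$ high probability bound. It also shows that the rate $\sqrt{D_\infty T_\star K}$ can be tight when $D_\infty$ is much larger than $T_\star$. The lower bound of Chen, Luo and Wei [2021] does not cover that regime.

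**Limitations and future work.** As usual for minimax bounds, the hard MDPs depend on $K$. The constants in Theorems 1 and 2 are very small, and we have not optimized them. For finite $r$, the leading terms of Theorems 4 and 5 differ by $|S|^{\rho/(1+\rho)}$, up to logarithms. The learner of Theorem 5 is not computationally efficient and is given the fast policy and its hitting times. We have not determined the expected regret for nonnegative costs, unknown transitions and finite $r$.

## A Proof of Lemma 1

Let $F^*=\sup_hT^f(s_h)$. By Hölder's inequality, $\mathbb E[F^*\mathbb I_B]\le D\Pr[B]^\rho$ for every event $B$.

For the first bound, condition on the history at the switch and use $\Pr[I=H]\le t/H$. For the second, concavity gives $\sum_{h\le H}D\Pr[I\ge h]^\rho\le HD(t/H)^\rho$.

For the third, note that $Z^2\le2\sum_{i=1}^Z(Z-i+1)$. Given the history before the $i$-th step of $\pi^f$, the remaining time $Z-i+1$ has mean $T^f(s_{I+i})$. Hence
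$$\mathbb E[Z^2]\le2\,\mathbb E[ZF^*]\le2D\sqrt{\mathbb E[Z^2]}.$$
The second moment is finite because $\pi^f$ is proper and $S$ is finite. ∎

Under a fixed nonnegative cost function, the cost-to-go of $\pi^\star$ is at most $T^f$. The same argument bounds its episode cost $C$ by $\mathbb E[C^2]\le2\mathbb E[CF^*]$, so $\mathbb E[C^2]\le4D^2$.

## B Proofs for Sections 3.1 and 3.2

### B.1 The change of measure

By (1), $1\le d\le H/2$ and $pd=Dp^\rho/4$. Thus $T^f(w)=d$ and $T^f(s_0)=1+pd\le D/2$, which gives $D_r\le D/2+dp^{1/r}\le D$. Every policy has expected time at most $1+pH\le T$. So $M_p$ is $(r,D,T)$-bounded.

Write
$$\mu=\mathbb E[x_k]=\frac{d}{2H}=\frac{Dp^\rho}{4T}\le\frac14,\qquad v=\mathbb E[x_k^2].$$
Then $v=\mu$ in the nonnegative case and $v=1$ in the signed case. In both cases $\operatorname{Var}(x_k)\ge3v/4$.

Call $x=(x_k)$ *admissible* if $\sum_kx_k\ge0$. This always holds in the nonnegative case. In the signed case, by Hoeffding's inequality, it fails with probability at most $e^{-\mu^2K/2}$.

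Let $V_k$ indicate a visit to $w$ in episode $k$. Define a measure $\mathbb Q_\theta$ under which the pairs $(x_k,V_k)$ are independent across episodes, $x_k$ has its original law, and
$$\mathbb Q_\theta[V_k=1\mid x_k]=p\Big(1+\frac{\theta(x_k-\mu)}{\operatorname{Var}(x_k)}\Big).$$
The learner and the transitions at $w$ are unchanged, so $\mathbb Q_0$ is the true measure. We use $\theta=\mu$ in the nonnegative case and $\theta\in[0,\frac12]$ in the signed case. For these values the displayed probability lies in $[0,2p]$.

Under $\mathbb Q_\theta$ a visit still has probability $p$, but given a visit, $x_k$ has mean $\mu+\theta$.

Put $\kappa=Kp\theta^2/v$. The likelihood ratio $d\mathbb Q_\theta/d\mathbb Q_0$ has second moment
$$\Big(1+\frac{p\theta^2}{(1-p)\operatorname{Var}(x_k)}\Big)^K\le e^{3\kappa}$$
under $\mathbb Q_0$. By Cauchy–Schwarz, every event $B$ satisfies
$$\mathbb Q_\theta[B]^2\le e^{3\kappa}\,\mathbb Q_0[B].\tag{2}$$

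Let $n_k$ and $m_k$ count the wait and leave steps of episode $k$, so that $C_k=x_kn_k+m_k$. Define
$$\widehat R=\sum_kC_k-pH\sum_kx_k.$$
This is the regret against always waiting, so $R_K\ge\widehat R$.

**Lemma 2.** *For every learner,*
$$\widehat R=\theta pHK+\frac12\Big(1-\frac\theta\mu\Big)\sum_km_k+\xi,$$
*where $\xi$ has mean zero under $\mathbb Q_\theta$. If $\kappa\ge800$, then $\mathbb Q_\theta[\xi<-\theta pHK/2]\le\frac18$.*

*Proof.* Let $\mathbb E_k$ denote expectation under $\mathbb Q_\theta$ given the earlier episodes. A wait step ends a visit with probability $1/H$, a leave step ends it with probability $1/d$, and every visit ends exactly once. Therefore
$$\mathbb E_k[n_k/H+m_k/d]=p.\tag{3}$$
Given a visit, $n_k$ and $m_k$ are dominated by geometric variables with means $H$ and $d$. Hence $\mathbb E_k[n_k^2]\le2pH^2$ and $\mathbb E_k[m_k^2]\le2pd^2$. Given the past and a visit, $(n_k,m_k)$ is independent of $x_k$, because the cost is revealed only afterwards.

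Define
$$Y_k=(x_k-\mu-\theta)n_k+(\mu+\theta)H\Big(\frac{n_k}H+\frac{m_k}d-p\Big),\qquad \xi=\sum_kY_k-pH\sum_k(x_k-\mu).$$
Substituting $H/d=1/(2\mu)$ gives the stated identity.

Both summands of $Y_k$ have conditional mean zero, and they are uncorrelated. The variance of $x_k$ given a visit is at most $2v$, and $(\mu+\theta)^2\le v$. Thus $\mathbb E_k[Y_k^2]\le4pvH^2+8pvH^2$, and
$$\|\xi\|_{L^2(\mathbb Q_\theta)}\le(\sqrt{12}+1)H\sqrt{pvK}\le5H\sqrt{pvK}.$$
Chebyshev's inequality bounds the required probability by $100/\kappa$. ∎

### B.2 Proof of Theorem 1

Take $\theta=\mu$. Choose $p=p_1(\iota)$ in the nonnegative case and $p=p_2(4\iota)$ in the signed case. The assumption on $K$ gives $p\le\frac12$, and substitution gives $\kappa=\iota/4$ in both cases. Choose $\delta_0$ so that $\kappa\ge800$.

In the signed case $\mu^2K\ge\kappa$, so in both cases $x$ is admissible with probability at least $\frac78$. By Lemma 2, with $\mathbb Q_\theta$-probability at least $\frac34$, the sequence is admissible and
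$$R_K\ge\mu pHK/2=DKp^\rho/16\ge\Psi_j(\iota)/16.$$
By (2), this event has true probability at least $\frac9{16}\delta^{3/4}>\delta$. Averaging over $x$ gives a fixed admissible sequence with the same property. ∎

### B.3 Proof of Theorem 2

Let $C_0$ be a large absolute constant, and take $c\le1/(8C_0)$. Choose
$$p=\Big(\frac{4C_0E}{DK}\Big)^{1/\rho}\le\frac12,\qquad\text{so that}\qquad pdK=C_0E.$$
Since $1/\rho\le2$ and $E\ge D\sqrt K$, we have $pK\ge16C_0^2$. Also $\mu=C_0E/(TK)\ge C_0\sqrt{(\log K)/K}$. Hence $x$ is inadmissible with probability at most $\min\{1/K,1/8\}$.

Under $\mathbb Q_0$, the conditional mean of $\widehat R$ given $x$ is at most $E$ if $x$ is admissible. For any $x$ it is at most $2pHK=TK$. Lemma 2 with $\theta=0$ therefore gives
$$\tfrac12\,\mathbb E_{\mathbb Q_0}\sum_km_k\le E+T\le2E.$$
By Markov's inequality, the event $B=\{\sum_km_k>pdK/4\}$ has $\mathbb Q_0[B]\le16/C_0$.

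Now take $\theta=\sqrt{800/(pK)}\le\frac12$, so that $\kappa=800$. For $C_0$ large enough, (2) gives $\mathbb Q_\theta[B]\le\frac18$. Outside $B$ we have $\frac{\theta}{2\mu}\sum_km_k\le\theta pHK/4$. By Lemma 2, with $\mathbb Q_\theta$-probability at least $\frac58$, the sequence is admissible and
$$R_K\ge\frac{\theta pHK}4\ge T\sqrt{K/p}\ge\frac{T\sqrt K}{4C_0}\Big(\frac{DK}{E}\Big)^{1/(2\rho)}.$$
By (2), the true probability of this event is at least an absolute constant. Averaging over $x$, and decreasing $c$ if necessary, completes the proof. ∎

## C Proofs for Section 3.3

**Mirror descent.** Let $u\in\Delta$ be the occupancy measure of the first $H$ steps of $\pi^\star$. Since $\bar c\ge0$, we have $\sum_k\langle u,c_k\rangle\le\mathrm{OPT}\le DK$. Put $L=\log(eH|S||A|)$, so that $\mathrm{KL}(u\|q_0)\le TL$.

For $q'=q_ke^{-\eta\ell_k}$,
$$\eta\langle q_k-u,\ell_k\rangle=\mathrm{KL}(u\|q_k)-\mathrm{KL}(u\|q')+\mathrm{KL}(q_k\|q').$$
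Projection onto $\Delta$ does not increase the divergence from $u$. If $\eta\|\ell_k\|_\infty\le1$, the last term is at most $\eta^2\langle q_k,\ell_k^2\rangle$. Summing over $k$,
$$G:=\sum_k\langle q_k-u,\ell_k\rangle\le\frac{TL}\eta+\eta\sum_k\langle q_k,\ell_k^2\rangle.$$

For signed costs the last sum is at most $TK$. Taking $\eta=\min\{1,\sqrt{L/K}\}$ gives $G\le\widetilde O(T\sqrt K)$.

For nonnegative costs the last sum is at most $2(G+2DK)$. Taking $\eta=\min\{\frac14,\sqrt{TL/(DK)}\}$ gives $G\le\widetilde O(\sqrt{DTK}+T)$.

**Cost after the switch.** Let $Z_k$ be the number of steps taken by $\pi^f$ in episode $k$, and let $\mathbb E_k$ condition on the earlier episodes. By Lemma 1, $\mathbb E_k[Z_k]\le\beta$ and $\mathbb E_k[Z_k^2]\le4D^2$. Together with the bound on $G$, this proves the bound on $\mathbb E[R_K]$. By Chebyshev's inequality, with probability $1-\delta/2$,
$$\sum_kZ_k\le\beta K+D\sqrt{8K/\delta}.$$

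Suppose $r=\infty$, and let $Z$ be the time of $\pi^f$ from any reachable state. Induction using $Z^n\le n\sum_{i\le Z}(Z-i+1)^{n-1}$ gives $\mathbb E[Z^n]\le n!D^n$, so $\mathbb E[e^{Z/(2D)}]\le2$. A switch has probability at most $T/H$, and hence $\mathbb E_k[e^{Z_k/(2D)}]\le1+T/H$. In this case $\sum_kZ_k\le2\beta K+4D\iota$ with probability $1-\delta/2$.

**Cost before the switch.** Let $U_k$ be the cost of the first $H$ steps of episode $k$, so $|U_k|\le H$. Fix $\lambda\in(0,1/H]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\lambda\sum_k(U_k-\mathbb E_k[U_k+\lambda U_k^2])\big)$ is a supermartingale. With probability $1-\delta/2$,
$$\sum_kU_k\le\sum_k\mathbb E_k[U_k+\lambda U_k^2]+2\iota/\lambda.\tag{4}$$

For signed costs, $\mathbb E_k[U_k^2]\le HT$. Optimizing $\lambda$ bounds (4) by $\mathrm{OPT}+G+O(\sqrt{HTK\iota}+H\iota)$.

For nonnegative costs, $U_k^2\le2\sum_{h\le H}h\,c_k(s_h,a_h)$. With $\lambda=1/(2H)$, the right side of (4) is at most $\sum_k\langle u,\ell_k\rangle+G+4H\iota$. Along the trajectory of $\pi^\star$, with all terms zero after the goal,
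$$\sum_{h\le H}h\,\mathbb E[\bar c(s_h,a_h)]=\sum_{i\le H}\mathbb E\sum_{h=i}^H\bar c(s_h,a_h)\le\sum_{i\le H}\mathbb E[T^f(s_i)]\le H\beta,$$
where the last step is Lemma 1. Hence $\sum_k\langle u,\ell_k\rangle\le\mathrm{OPT}+\beta K$.

Since $C_k\le U_k+Z_k$, Theorem 3 follows. ∎

## D Proof of Theorem 4

**The MDP.** Take $p=p_1(N)\le\frac18$, define $H$ and $d$ by (1), and put $d_0=D/4$ and $n=|S|-2$. The states are $s_0,u_1,\dots,u_n,w$, and the actions are $0,\dots,|A|-1$. Each $u_i$ has a hidden action $a_i$, drawn independently and uniformly from the nonzero actions.

- From $s_0$, every action leads to a uniformly random $u_i$.
- At $u_i$, every action exits with probability $1/d_0$ and otherwise stays. An exit by $a_i$ leads to $w$ with probability $p$. All other exits lead to $g$.
- At $w$, action $0$ is *leave* and the other actions are *wait*, as in $M_p$.

The fast policy always plays $0$, and $T^f$ does not depend on the hidden actions. Every strategy visits $w$ with probability at most $p$, and every policy has expected time at most $1+d_0+pH\le T$. As in Appendix B, the instance is $(r,D,T)$-bounded.

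**The costs.** Let $K_1=\lfloor N/(4p)\rfloor$ and $\gamma=K_1/(K-K_1)$. Since $N/p=DKp^\rho/T$,
$$\frac N{8p}\le K_1\le\frac K4,\qquad \gamma\le\frac{Dp^\rho}{3T},\qquad H\gamma\le d.$$
Leaving always costs $1$. In the first $K_1$ episodes, waiting costs $-1$. In the remaining episodes, waiting costs $\gamma$, and each action at $u_i$ other than $a_i$ costs $pH\gamma/d_0\le1$. All other costs are zero.

Every pair has nonnegative total cost. The policy that plays the hidden actions and then waits has total cost zero, so $\mathrm{OPT}=0$.

Let $\alpha_k$ be the probability that episode $k$ exits by a hidden action, including the randomness of the $a_i$.

**The second phase.** The expected number of non-hidden actions played at the states $u_i$ is $d_0(1-\alpha_k)$. They cost $pH\gamma(1-\alpha_k)$ in expectation. State $w$ is visited with probability $p\alpha_k$. By the argument for (3), and because $H\gamma\le d$, a visit costs at least $H\gamma$ in expectation. Each episode therefore costs at least $pH\gamma$ in expectation, and the phase costs at least $pHK_1$.

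**The first phase.** Episode $k\le K_1$ has expected cost at least $-pH\alpha_k$. We claim that $\alpha_k\le\frac34$.

Fix $i$, and couple the process with one in which every exit from $u_i$ leads to $g$. The first-phase costs do not depend on $a_i$, so the modified process is independent of $a_i$. The two processes agree until the first transition from $u_i$ to $w$. A union bound over the exits of the modified process shows that this occurs before episode $k$ with probability at most $pK_1/N\le\frac14$.

Episode $k$ enters $u_i$ with probability $1/n$, independently of the past. It therefore exits from $u_i$ by $a_i$ with probability at most
$$\frac1n\Big(\frac1{|A|-1}+\frac14\Big)\le\frac3{4n}.$$
Summing over $i$ proves the claim.

Adding the two phases,
$$\mathbb E[R_K]\ge\frac{pHK_1}4\ge\frac{NT}{64p}=\frac{\Psi_1(N)}{64}.$$
Some fixed choice of hidden actions attains at least this value. ∎

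## E Algorithm and Analysis for Theorem 5

Write $z=(s,a)$ for a state-action pair. For distributions $\mathsf p,\mathsf p'$, let $\mathrm{Hel}(\mathsf p,\mathsf p')=\|\sqrt{\mathsf p}-\sqrt{\mathsf p'}\|_2$.

### E.1 The algorithm

**Plans.** A *plan* is a map $\sigma:[H]\times S\to A\cup\{\text{stop}\}$ that stops only at states with $T^f(s)\le H$. It runs until it reaches the goal, stops, or has taken $H$ actions. Then $\pi^f$ finishes the episode.

Let $\nu$ be the plan's vector of state-action visit counts, and let $I=\|\nu\|_1$. Let $F=T^f(s)$ if the plan chooses to stop at $s$, and $F=0$ otherwise. For $b\in[-1,1]^{S\times A}$, put $X_b=\langle\nu,b\rangle+F$, so that $|X_b|\le2H$. We write $\mathbb E_{\sigma,P'}$ for expectation under plan $\sigma$ and transition function $P'$.

**Planning for a forecast.** Let $N_k(z)$ count the plays of $z$ by plans before episode $k$, and let $\bar P_k(z)$ be the corresponding empirical distribution. With $\Lambda=(|S|+3)\log(2|S||A|HK)$, define
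$$\mathcal P_k=\big\{P':N_k(z)\,\mathrm{Hel}^2(P'(z),\bar P_k(z))\le\Lambda\text{ for all }z\big\}.$$
Let $\lambda=1/(10H)$. For a forecast $b$, let $(\sigma_k(b),P_k(b))$ minimize
$$\mathbb E_{\sigma,P'}[X_b+\lambda X_b^2]\quad\text{subject to}\quad P'\in\mathcal P_k,\quad\mathbb E_{\sigma,P'}[I]\le T.$$
Stopping at once is feasible, and the minimum exists by compactness. Optimism for costs announced before the episode was studied, for finite horizons, by Wu et al. [2021].

**Forecasting.** We use defensive forecasting [Vovk et al., 2005], with tests that depend on the resulting decision as in Noarov et al. [2023]. Forecasts lie on the grid of spacing $1/(HK)$ in $[-1,1]^{S\times A}$. There are two families of tests:

- For each transition function $Q$ whose entries are multiples of $1/((|S|+1)H^2K)$, let $f_{k,Q}(b)=\mathbb E_{\sigma_k(b),Q}[\nu]$.
- For each pair $z$, let $f_{k,z}(b)=-T\mathbf 1_z$, where $\mathbf 1_z$ is the unit vector of $z$.

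Every test has $\ell_1$ norm at most $H$. Their number $J$ satisfies $\log J=\widetilde O(|S|^2|A|)$. For a test $j$ and a parameter $\eta\le1/(4H)$, define
$$y_{k,j}=\langle f_{k,j}(b_k),c_k-b_k\rangle,\qquad W_{k,j}=\prod_{i<k}(1+\eta y_{i,j}).$$
The learner draws $b_k$ from a distribution on the grid such that, for every $c\in[-1,1]^{S\times A}$,
$$\mathbb E_{b}\sum_jW_{k,j}\langle f_{k,j}(b),c-b\rangle\le\frac1K\sum_jW_{k,j}.\tag{5}$$
Such a distribution exists by the minimax theorem. Indeed, the left side is affine in $c$, and for a given $c$ the nearest grid point satisfies the inequality.

The learner then executes $\sigma_k=\sigma_k(b_k)$. We write $P_k=P_k(b_k)$.

### E.2 Stopping pays for the variance

Define
$$u(z)=\sum_{h\le H}\Big(1-\frac{2h}{5H}\Big)\Pr_{\pi^\star}[z_h=z].$$
This vector is nonnegative and is dominated by the occupancy measure of $\pi^\star$. Hence $\|u\|_1\le T$, and since $\bar c\ge0$,
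$$\sum_k\langle u,c_k\rangle\le\mathrm{OPT}.\tag{6}$$

**Lemma 3.** *For every $b\in[-1,1]^{S\times A}$ there is a plan $\sigma$ with $\mathbb E_{\sigma,P}[I]\le T$ and*
$$\mathbb E_{\sigma,P}[X_b+\lambda X_b^2]\le\langle u,b\rangle+\beta.$$

*Proof.* Run $\pi^\star$ for $H$ steps, with all quantities zero after the goal. Put
$$B_h=b(z_h),\qquad U=\sum_{h\le H}B_h,\qquad Y_h=\mathbb E\Big[\sum_{i=h}^HB_i\,\Big|\,s_h\Big],\qquad F_h=T^f(s_h).$$
Let $h^*$ maximize $\mathbb E[(Y_h-F_h)^+]$ over $h\le H$, and call the maximum $G$.

We have $U^2\le2\sum_hB_h\sum_{i\ge h}B_i$, and $B_h$ is determined by $s_h$. Also $|Y_h|\le2(Y_h-F_h)^++2F_h-Y_h$. Using Lemma 1,
$$\mathbb E[U^2]\le2\sum_h\mathbb E|Y_h|\le4HG+4H\beta-2\sum_h\mathbb E[Y_h].\tag{7}$$

Let $\sigma$ follow $\pi^\star$, except that it stops at step $h^*$ if $Y_{h^*}>F_{h^*}$. This is allowed because $Y_{h^*}\le H$, and clearly $\mathbb E[I]\le T$.

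Let $\widetilde U$ equal $\mathbb E[U\mid s_1,\dots,s_{h^*}]$ when the plan stops, and $U$ otherwise. Then $X_b=\widetilde U-(Y_{h^*}-F_{h^*})^+$. Moreover, $\mathbb E[\widetilde U]=\mathbb E[U]$, and $\mathbb E[\widetilde U^2]\le\mathbb E[U^2]$ by Jensen's inequality. Consequently,
$$\mathbb E[X_b]=\mathbb E[U]-G,\qquad \mathbb E[X_b^2]\le2\mathbb E[U^2]+2HG.$$
Substitute (7). Since $10H\lambda=1$, the terms in $G$ cancel, leaving
$$\mathbb E[X_b+\lambda X_b^2]\le\mathbb E[U]-\frac2{5H}\sum_h\mathbb E[Y_h]+\frac45\beta.$$
Finally, $\sum_h\mathbb E[Y_h]=\sum_hh\,\mathbb E[B_h]$, so the first two terms equal $\langle u,b\rangle$. ∎

### E.3 Estimation error

Let $e_k$ be the Hellinger distance between the trajectory laws of $\sigma_k$ under $P$ and under $P_k$.

**Lemma 4.** *With probability at least $1-1/(HK)$, we have $P\in\mathcal P_k$ for all $k$. Moreover, $\mathbb E\sum_ke_k^2=\widetilde O(|S|^2|A|)$.*

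*Proof.* For the empirical distribution $\bar{\mathsf p}$ of $n$ samples from a distribution $\mathsf p$ on $|S|+1$ points,
$$\Pr[n\,\mathrm{KL}(\bar{\mathsf p}\|\mathsf p)>\Lambda]\le(n+1)^{|S|+1}e^{-\Lambda}$$
[Cover and Thomas, 2006, Theorem 11.2.1]. Since $\mathrm{Hel}^2\le\mathrm{KL}$, a union bound over $z$ and $n\le HK$ proves the first claim. Episodes with $P\notin\mathcal P_k$ then contribute at most $2$ to $\mathbb E\sum_ke_k^2$.

We use the following chain rule [Foster et al., 2021, Lemma A.13]. For two laws of a sequence of length $H\ge2$, their squared Hellinger distance is at most $O(\log H)$ times the expected sum of the squared Hellinger distances between their one-step conditional laws. The expectation is under the first law.

Suppose $P\in\mathcal P_k$. Then $\mathrm{Hel}^2(P(z),P_k(z))\le4\Lambda/N_k(z)$ whenever $N_k(z)>0$. Call a step of the plan *early* if, up to and including that step, each pair $z$ has been played at most $N_k(z)$ times in this episode. Let $O_k$ be the event that some step is not early.

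Let $\mathsf p$ and $\mathsf p'$ be the trajectory laws under $P$ and $P_k$. Let $\mathsf p''$ use $P_k$ in early steps and $P$ afterwards. By the chain rule,
$$\mathrm{Hel}^2(\mathsf p,\mathsf p'')\le O(\Lambda\log H)\,\mathbb E_{\mathsf p}\sum_{h\text{ early}}\frac1{N_k(z_h)}.$$
The laws $\mathsf p'$ and $\mathsf p''$ agree outside $O_k$, so
$$\mathrm{Hel}^2(\mathsf p'',\mathsf p')\le2\mathsf p''(O_k)\le4\mathsf p(O_k)+4\mathrm{Hel}^2(\mathsf p,\mathsf p'').$$
Thus $e_k^2\le10\,\mathrm{Hel}^2(\mathsf p,\mathsf p'')+8\mathsf p(O_k)$.

It remains to sum over episodes. Because $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$, the early plays of $z$ in episode $k$ contribute at most $\log_2(N_{k+1}(z)/N_k(z))$ to the sum above. These terms telescope to at most $\log_2(HK)$ per pair. Each event $O_k$ makes some count positive or more than doubles it. This happens at most $|S||A|(1+\log_2(HK))$ times. ∎

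### E.4 Proof of Theorem 5

Put $q_k=\mathbb E_{\sigma_k,P}[\nu]$ and $t_k=\|q_k\|_1$. The two trajectory laws satisfy, pointwise,
$$\mathsf p\le2\mathsf p'+2(\sqrt{\mathsf p}-\sqrt{\mathsf p'})^2,\qquad \mathsf p-\mathsf p'=2\sqrt{\mathsf p'}(\sqrt{\mathsf p}-\sqrt{\mathsf p'})+(\sqrt{\mathsf p}-\sqrt{\mathsf p'})^2.$$
Integrate $I$ against the first relation. Integrate $X_{b_k}$ against the second, using $2xy\le\lambda x^2+y^2/\lambda$. This gives
$$t_k\le2T+2He_k^2,\qquad \mathbb E_{\sigma_k,P}[X_{b_k}]\le\mathbb E_{\sigma_k,P_k}[X_{b_k}+\lambda X_{b_k}^2]+12He_k^2.\tag{8}$$

**One episode.** Let $\bar C_k$ be the mean of $C_k$ given the past and $b_k$. The expected cost after a chosen stop is at most $\mathbb E_{\sigma_k,P}[F]$. By Lemma 1, (8) and $\beta\le T$, the expected cost after a plan uses all $H$ actions is at most
$$\beta(t_k/T)^\rho\le2\beta+2He_k^2.$$
If $P\in\mathcal P_k$, the plan of Lemma 3, paired with $P$, is feasible in episode $k$. Together with (8), this gives
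$$\bar C_k-\langle u,c_k\rangle\le\langle q_k-u,c_k-b_k\rangle+3\beta+14He_k^2.\tag{9}$$

**Forecast errors.** Let $\Phi=\log(1+\sum_jW_{K+1,j})\ge0$. By (5) and Jensen's inequality, $\mathbb E[\Phi]\le\log(1+eJ)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, every test satisfies
$$\sum_ky_{k,j}\le\Phi/\eta+\eta\sum_ky_{k,j}^2.$$

Some grid transition function $Q$ has $\|Q(z)-P(z)\|_1\le1/(H^2K)$ for all $z$, and hence $\|f_{k,Q}(b_k)-q_k\|_1\le1/K$. Apply the last inequality to this test. Apply it also to the tests indexed by $z$, with weights $u(z)/T$. Adding the results,
$$\begin{aligned}\sum_k\langle q_k-u,c_k-b_k\rangle&\le2+\frac{2\Phi}\eta+4\eta\sum_k\big((t_k+1)^2+T^2\big)\\&\le2+\frac{2\Phi}\eta+76\eta T^2K+16H\sum_ke_k^2.\end{aligned}\tag{10}$$
The second line uses (8), $e_k^2\le2$ and $\eta\le1/(4H)$.

**Conclusion.** Choose $\Gamma=\widetilde O(|S|^2|A|)$ that bounds both $\mathbb E[\Phi]$ and $\mathbb E\sum_ke_k^2$, and set $\eta=\min\{1/(4H),\sqrt{\Gamma/K}/T\}$. If a confidence set fails, we still have $\sum_k\bar C_k-\mathrm{OPT}\le2HK$, and this event has probability at most $1/(HK)$. Combining (6), (9) and (10),
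$$\mathbb E\Big[\Big(\sum_k\bar C_k-\mathrm{OPT}\Big)^+\Big]=O\big(\beta K+H\Gamma+T\sqrt{\Gamma K}\big).$$
This proves the bound on $\mathbb E[R_K]$.

By Lemma 1, the conditional second moment of $C_k$ is at most $2Ht_k+8D^2$. Using (8) and $D^2\le HT$, the martingale $\sum_k(C_k-\bar C_k)$ has $L^2$ norm $O(\sqrt{HTK}+H\sqrt\Gamma)$. Adding this proves the bound on $\mathbb E[\max\{R_K,0\}]$. ∎
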